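# Flow Networks for Machine Speed Scaling: A Quadratic Lower Bound for Two Machines and a Cubic One for Many Uniform Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The submodular approach to speed scaling encodes the feasible processing times of $n$ jobs by Horn's network, which has $O(n^2)$ arcs. We determine how far this encoding can be compressed. We admit every capacitated network in which each job supplies its processing time at its own node, and which depends on the time windows and the machines but not on the job volumes. In the worst case, an exact network needs $\Theta(n\alpha(n))$ arcs for one machine, where $\alpha$ is the inverse Ackermann function, and $\Theta(n^2)$ arcs for two identical machines. For $m$ uniform machines with worst-case speeds and $2\le m\le n/2$, it needs $\Theta(mn^2)$ arcs, so the network of Federgruen and Groenevelt is optimal. For any fixed number $m\ge2$ of identical machines, relative accuracy $\varepsilon$ requires $\Omega(n\min\{n,1/\varepsilon\})$ arcs. This is tight for a common deadline, and tight up to a factor $O(\alpha(n)\log n)$ for arbitrary windows. All bounds are unconditional. They concern network size, not the running time of arbitrary algorithms.

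**Key words:** speed scaling, submodular constraints, parallel machine scheduling, network flows, sparsification, lower bounds

**AMS subject classifications.** 90B35, 90C27, 90B10

## 1 Introduction

In the speed scaling problem (SSP), jobs with given volumes must be processed preemptively within their time windows, using as little energy as possible. The single machine model is due to Yao, Demers and Shenker [19]. The algorithms for parallel machines in [1, 4] repeatedly compute maximum flows in a network with $O(n^2)$ arcs. That network goes back to Horn [10] and to Gordon and Tanaev [9], and remains the standard feasibility test; see, e.g., [14].

Shioura, Shakhlevich and Strusevich [16] separate two ingredients of the SSP. The windows and the machines define a polymatroid, while the volumes and the power functions define a convex objective. The network serves only to represent the polymatroid. On identical machines, this leads to running times $O(n^3)$ for a common power function and, given a linear-time solver for the single-constraint subproblem, $O(n^4)$ for job-dependent ones. Non-identical machines are named in [16] as the next case to study. For uniform machines with $\kappa$ distinct speeds, the known network has $O(\kappa n^2)$ arcs [8].

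This separation suggests a way to improve the whole method at once. The polymatroid is specified by only $O(n+m)$ numbers, so one may hope to represent it by a much smaller network. Any such network could replace Horn's network in the reduction of [16]. The question has gained weight now that flow problems with polynomially bounded integer data can be solved in time almost linear in the number of arcs [7].

We show that no such replacement exists, already for two machines. The table gives the worst-case number of arcs in a smallest network.

| Machines | Representation | Number of arcs | Theorem |
|---|---|---|---|
| $m$ identical, $2\le m\le n/2$ | exact | $\Theta(n^2)$ | 2 |
| $m$ uniform, worst-case speeds, $2\le m\le n/2$ | exact | $\Theta(mn^2)$ | 2 |
| fixed $m\ge2$, identical | accuracy $\varepsilon$ | $\Omega(n\min\{n,1/\varepsilon\})$ and $O(\varepsilon^{-1}n\alpha(n)\log n)$ | 3, 4 |
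| the same, common deadline | accuracy $\varepsilon$ | $\Theta(n\min\{n,1/\varepsilon\})$ | 3, 4 |
| one | exact | $\Theta(n\alpha(n))$ | 5 |

The competing network may have any number of auxiliary nodes, directed cycles and arbitrary real capacities. Our hard instances for exact networks on parallel machines are explicit and have integer data of magnitude $O(n)$. For $m=o(n)$, the classical networks are optimal on them up to a factor $1+o(1)$.

The closest earlier work known to us is by Benson, Kleinberg and Veldt [5, 17]. They represent concave functions of cardinality by cuts in sparse graphs with auxiliary nodes. Their optimality results hold among combinations of one specified type of gadget, and [5] explicitly leaves general gadgets aside. Lower bounds for general networks that preserve terminal cuts have been obtained by perturbing many independent capacities [11]. Such dimension arguments do not apply here, because an instance has only linearly many parameters. We are not aware of an earlier superlinear lower bound for networks that represent the scheduling polymatroid.

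Our proofs rest on the classical lattice structure of minimum cuts [15]. If two jobs do not compete for machines, the cuts that they generate cannot share an essential node. If they do compete, some arc must record this. The main work is to show that these arcs are all different, and, in the approximate case, to find a version of the argument that tolerates errors. The single machine result is a reduction to known bounds for interval sums [2, 6, 18].

Sections 2 and 3 describe the model and the required facts on cuts. Sections 4 and 5 treat exact and approximate networks for parallel machines. Section 6 deals with a single machine.

## 2 Representing Speed Scaling Problems by Networks

Let $N$ be a set of $n$ jobs, where job $j$ has the window $[r(j),d(j)]$ of positive length. Partition the time horizon into intervals $I_1,\dots,I_\gamma$ of lengths $\Delta_1,\dots,\Delta_\gamma>0$, so that every window is a union of intervals. The coarsest such partition has $\gamma\le2n-1$. Define

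$$\Gamma(j)=\{h\mid I_h\subseteq[r(j),d(j)]\},\qquad \eta(X,h)=|\{j\in X\mid h\in\Gamma(j)\}|.$$

Let the $m$ machines have distinct speeds $\sigma_1>\dots>\sigma_\kappa>0$. Let $m_l$ be the number of machines of speed at least $\sigma_l$, and put $\sigma_{\kappa+1}=0$ and $m_0=0$. For identical machines, $\kappa=1$ and $\sigma_1=1$. The total speed of the $b$ fastest machines (of all machines, if $b>m$) is

$$g(b)=\sum_{l=1}^{\kappa}(\sigma_l-\sigma_{l+1})\min\{b,m_l\}.$$

Thus $g$ has slope $\sigma_l$ on $[m_{l-1},m_l]$ and is constant beyond $m$.

It is known [8, 10] that a vector $\mathbf p\ge0$ of processing amounts admits a feasible preemptive schedule if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$, where

$$\varphi(X)=\sum_{h=1}^{\gamma}\Delta_h\,g(\eta(X,h)).\tag{1}$$

Denote the set of these vectors by $P$. For the power function $s^c$ with $c>1$ and volumes $\mathbf w>0$, the formulation of [16] gives the minimum energy as

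$$E_P(\mathbf w)=\inf\Big\{\sum_{j\in N}\frac{w(j)^c}{p(j)^{c-1}}\ \Big|\ \mathbf p\in P,\ \mathbf p>0\Big\}.\tag{2}$$

A *network* for $N$ is a finite digraph $G=(V,A)$ with capacities in $(0,+\infty]$, a sink $t$, and $N\subseteq V\setminus\{t\}$. We omit the source and its arcs to the job nodes. A *cut for* $Z\subseteq V\setminus\{t\}$ is a set $S$ with $Z\subseteq S\subseteq V\setminus\{t\}$. Its capacity $\mu(S)$ is the total capacity of the arcs that leave $S$. Let $\rho(Z)$ be the minimum capacity of a cut for $Z$. We assume $\rho(N)<\infty$.

Let $P(G)$ be the set of vectors $\mathbf p\ge 0$ for which a feasible flow to $t$ has net supply $p(j)$ at each job node and is conserved at all other nodes except $t$. The function $\rho$ is monotone and submodular, and $P(G)$ is the polymatroid whose rank function is the restriction of $\rho$ to $2^N$ [13].

For $0\le\varepsilon<1$, we call $G$ *$\varepsilon$-accurate* if

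$$(1-\varepsilon)\varphi(X)\le\rho(X)\le\varphi(X),\qquad X\subseteq N.$$

Equivalently, $(1-\varepsilon)P\subseteq P(G)\subseteq P$. A $0$-accurate network is called *exact*.

The *classical network* [8] has a node $(h,l)$ for every interval and every distinct speed. This node receives an arc of capacity $(\sigma_l-\sigma_{l+1})\Delta_h$ from each job $j$ with $h\in\Gamma(j)$. It sends an arc of capacity $m_l(\sigma_l-\sigma_{l+1})\Delta_h$ to $t$. The network is exact and has

$$\kappa\Big(\gamma+\sum_{j\in N}|\Gamma(j)|\Big)\tag{3}$$

arcs. For identical machines it is Horn's network, denoted by $G_\infty$ in [16].

It may seem that speed scaling needs less than the whole polymatroid. The following lemma shows that it does not, even if only the optimal energy for one common power function is required.

**Lemma 1** *Fix $c>1$. A network $G$ is $\varepsilon$-accurate if and only if*

$$E_P(\mathbf w)\le E_{P(G)}(\mathbf w)\le(1-\varepsilon)^{1-c}E_P(\mathbf w)\quad\text{for all }\mathbf w>0.$$

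**Proof:** Let $Q,Q'\subseteq\mathbb R^N_+$ be nonempty, compact, convex and down-closed, and let $Q$ contain a positive vector. We claim that $Q\subseteq Q'$ if and only if $E_{Q'}(\mathbf w)\le E_Q(\mathbf w)$ for all $\mathbf w>0$. One direction is clear.

If $Q\not\subseteq Q'$, choose a positive $\mathbf p\in Q\setminus Q'$. There is a vector $\mathbf a$ with $\mathbf a\cdot\mathbf p>\max_{\mathbf q\in Q'}\mathbf a\cdot\mathbf q$. Since $Q'$ is down-closed, we may take $\mathbf a\ge0$, and after a small perturbation $\mathbf a>0$. Define $\mathbf w$ by $(c-1)w(j)^c=a(j)p(j)^c$. The objective in (2) is convex and has gradient $-\mathbf a$ at $\mathbf p$. Hence its value at any positive $\mathbf q\in Q'$ exceeds its value at $\mathbf p$ by at least $\mathbf a\cdot(\mathbf p-\mathbf q)$. This gives $E_{Q'}(\mathbf w)>E_Q(\mathbf w)$ and proves the claim.

Apply the claim first to $(1-\varepsilon)P$ and $P(G)$, using $E_{(1-\varepsilon)P}=(1-\varepsilon)^{1-c}E_P$, and then to $P(G)$ and $P$. ∎

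In the lower bound proofs we assume that all capacities are finite. Replacing the infinite ones by $\rho(N)+1$ does not change $\rho$ on $2^N$.

## 3 Links to Minimum Cuts

We write $B+Y$ for $B\cup Y$, and identify a node with the corresponding singleton. For disjoint node sets $S$ and $T$, let $e(S,T)$ be the total capacity of the arcs between them, in either direction. Checking each arc gives, for any two cuts,

$$\mu(S)+\mu(T)=\mu(S\cup T)+\mu(S\cap T)+e(S\setminus T,\,T\setminus S).\tag{4}$$

Let $Z\subseteq Z'$, and let $S$ and $S'$ be minimum cuts for $Z$ and $Z'$. By (4), $S\cap S'$ is a minimum cut for $Z$ and $S\cup S'$ is a minimum cut for $Z'$. It follows that each $Z$ has a smallest minimum cut $\operatorname{low}(Z)$ and a largest minimum cut $\operatorname{cl}(Z)$, and that both are monotone in $Z$ (cf. [15]).

Define the *interaction* of $Y$ and $Z$ over $B$ as

$$\delta(Y,Z\mid B)=\rho(B+Y)+\rho(B+Z)-\rho(B)-\rho(B+Y+Z)\ge0.$$

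The next two lemmas describe what zero and positive interaction mean for the network.

**Lemma 2** *Suppose that $\delta(Y,Z\mid B)=0$, and let $S=\operatorname{cl}(B+Y)$ and $T=\operatorname{cl}(B+Z)$. Then:*

*(i) $S\cap T=\operatorname{cl}(B)$;*

*(ii) $S\cup T$ is a minimum cut for $B+Y+Z$;*

*(iii) no arc joins $S\setminus T$ and $T\setminus S$.*

**Proof:** The left-hand side of (4) equals $\rho(B+Y+Z)+\rho(B)$. The terms on the right are at least $\rho(B+Y+Z)$, $\rho(B)$ and $0$, respectively, so all three bounds are attained. This proves (ii) and (iii), and shows that $S\cap T\subseteq\operatorname{cl}(B)$. The reverse inclusion follows from monotonicity. ∎

**Lemma 3** *Suppose that $\delta(j,Y\mid B)>0$ and $Y\cap\operatorname{cl}(B+j)=\emptyset$. Then some arc, in one direction or the other, joins nodes $u$ and $v$ with*

$$u\in\operatorname{cl}(B+j)\setminus\operatorname{cl}(B),\qquad v\in\operatorname{low}(B+j+Y)\setminus\operatorname{cl}(B+j).\tag{5}$$

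**Proof:** Put $C=\operatorname{cl}(B)$, $S=\operatorname{cl}(B+j)$ and $D=S\cup\operatorname{low}(B+j+Y)$. Then $D$ is a minimum cut for $B+j+Y$. The set $T=C\cup(D\setminus S)$ is a cut for $B+Y$, because $Y\subseteq D\setminus S$. Also $S\cup T=D$ and $S\cap T=C$. By (4),

$$e(S\setminus C,\,D\setminus S)=\mu(S)+\mu(T)-\mu(D)-\mu(C)\ge\delta(j,Y\mid B)>0.\qquad∎$$

## 4 Exact Networks for Parallel Machines

Throughout this section we assume that

$$m_1\ge2,\qquad m_{l+1}-m_l\ge3\quad(1\le l<\kappa).\tag{6}$$

In words, at least two machines have the highest speed, and at least three have each of the other speeds. Any $m\ge2$ identical machines satisfy (6).

Take an arbitrary instance with job set $J$ and intervals $I_1,\dots,I_\gamma$. Its *padded instance* is obtained by adding

- a set $Y_h$ of two jobs with window $I_h$, for each $h$;
- $m-2$ *background* jobs whose window is the whole horizon.

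We show that an exact network for the padded instance needs a separate arc for every arc that leaves $J$ in the classical network.

Choose nested sets of background jobs

$$B_1\subseteq B_1^\circ\subseteq B_2\subseteq B_2^\circ\subseteq\dots\subseteq B_{\kappa-1}^\circ\subseteq B_\kappa,\qquad |B_l|=m_l-2,\quad|B_l^\circ|=m_l.$$

This is possible by (6). The interaction of a job of $J$ with a pair $Y_h$ in its window is switched on over each $B_l$ and switched off over each $B_l^\circ$.

**Lemma 4** *In an exact network for the padded instance, the following hold for $j,j'\in J$.*

*(a) $\delta(j,j'\mid B_l)=0$ if $j\ne j'$.*

*(b) $\delta(Y_h,Y_{h'}\mid B_l+j)=0$ if $h\ne h'$.*

*(c) $\delta(j,Y_h\mid B_l^\circ)=0$ if $l<\kappa$.*

*(d) $\delta(j,Y_h\mid B_l)>0$ and $Y_h\cap\operatorname{cl}(B_l+j)=\emptyset$ if $h\in\Gamma(j)$.*

**Proof:** Let $B,Y,Z\subseteq N$ be disjoint, and let $b,y,z$ be the numbers of their jobs that are available in $I_h$. By (1), interval $I_h$ contributes

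$$\Delta_h\big(g(b+y)+g(b+z)-g(b)-g(b+y+z)\big)$$

to $\delta(Y,Z\mid B)$. The contribution vanishes if $yz=0$ or if $g$ is affine on $[b,b+y+z]$.

By (6), $g$ is affine on $[m_l-2,m_l]$ and, for $l<\kappa$, on $[m_l,m_l+3]$. This proves (a) and (c). In (b), we have $yz=0$ in every interval.

In (d), only $I_h$ contributes, with $b=m_l-2$, $y=1$ and $z=2$. The interaction is therefore $\Delta_h(\sigma_l-\sigma_{l+1})>0$. Finally, adding either job of $Y_h$ to $B_l+j$ increases $\rho$ by $\Delta_h\sigma_l>0$. Hence neither job lies in a minimum cut for $B_l+j$. ∎

Consider a triple $(j,h,l)$ with $j\in J$, $h\in\Gamma(j)$ and $1\le l\le\kappa$. By Lemmas 3 and 4(d), there is an arc whose ends $u,v$ satisfy (5) with $B=B_l$ and $Y=Y_h$. Fix one such arc and call it the *witness* of the triple.

**Lemma 5** *Distinct triples have distinct witnesses.*

**Proof:** Suppose that distinct triples $(j,h,l)$ and $(j',h',l')$, with $l\le l'$, have the same witness. Denote its ends by $u,v$ for the first triple and by $u',v'$ for the second, as in (5). Put

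$$B=B_{l'},\qquad S=\operatorname{cl}(B+j),\qquad S'=\operatorname{cl}(B+j').$$

By monotonicity, $u\in S$.

*Case 1: $u'=v$ and $v'=u$.* Since $v'\notin S'$, we have $u\in S\setminus S'$, and in particular $j\ne j'$. Lemmas 4(a) and 2(i) give $S\cap S'=\operatorname{cl}(B)$. Hence $v=u'\in S'\setminus\operatorname{cl}(B)=S'\setminus S$. The witness joins $S\setminus S'$ and $S'\setminus S$, contrary to Lemma 2(iii).

*Case 2: $u'=u$ and $v'=v$.* Now $u\in(S\cap S')\setminus\operatorname{cl}(B)$, so Lemmas 4(a) and 2(i) force $j=j'$. Next, monotonicity gives

$$v\in\operatorname{cl}(B+j+Y_h)\cap\operatorname{cl}(B+j+Y_{h'}),$$

while $v\notin\operatorname{cl}(B+j)$. Lemmas 4(b) and 2(i) force $h=h'$. Since the triples are distinct, $l<l'$, and so $B_l\subseteq B_l^\circ\subseteq B$.

Put $S^\circ=\operatorname{cl}(B_l^\circ+j)$ and $T^\circ=\operatorname{cl}(B_l^\circ+Y_h)$. By Lemma 4(c), Lemma 2 applies to these two sets. Part (ii) gives

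$$v\in\operatorname{low}(B_l+j+Y_h)\subseteq\operatorname{low}(B_l^\circ+j+Y_h)\subseteq S^\circ\cup T^\circ.$$

As $v\notin S$ and $S^\circ\subseteq S$, we obtain $v\in T^\circ\setminus S^\circ$.

On the other hand, $u\in\operatorname{cl}(B_l+j)\subseteq S^\circ$. By part (i), $S^\circ\cap T^\circ=\operatorname{cl}(B_l^\circ)\subseteq\operatorname{cl}(B)$, and $u\notin\operatorname{cl}(B)$. Thus $u\in S^\circ\setminus T^\circ$. The witness contradicts part (iii). ∎

Counting the triples gives our main result.

**Theorem 1** *If the machines satisfy (6), then every exact network for the padded instance has at least $\kappa\sum_{j\in J}|\Gamma(j)|$ arcs.*

To obtain a worst-case bound, let $n'=n-m+2\ge4$, $k=\lfloor n'/4\rfloor$ and $q=n'-2k\ge n'/2$. Let $J$ consist of $q$ jobs with window $[0,k]$, and partition $[0,k]$ into unit intervals. The padded instance has $n$ jobs, and Theorem 1 gives $\kappa kq$ arcs. By (3), its classical network has $\kappa k(q+m+1)$ arcs, which is larger only by the factor $1+(m+1)/q$.

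For any $m\ge2$, condition (6) can be met with $\kappa=\lfloor(m+1)/3\rfloor$ and speeds $\kappa,\kappa-1,\dots,1$. Since (3) is always $O(\kappa n^2)$ for the coarsest partition, we arrive at the following statement.

**Theorem 2** *Let $2\le m\le n/2$. For any machines that satisfy (6), the worst-case number of arcs in a smallest exact network is $\Theta(\kappa n^2)$. In particular, it is $\Theta(n^2)$ for $m$ identical machines. Over all choices of $m$ uniform machines it is $\Theta(mn^2)$, which is $\Theta(n^3)$ for $m=\lfloor n/2\rfloor$.*

**Remark 1** *Every network has $|V|>n$. Hence, already for two identical machines, $|V||A|=\Omega(n^3)$ for every exact network of the above instance. The cubic bound of [16] therefore cannot be lowered by applying an $O(|V||A|)$ estimate to a better exact network. Likewise, any method that writes down an exact network needs $\Omega(\kappa n^2)$ time on these instances, however fast its flow subroutine is.*

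## 5 Approximate Networks for Identical Machines

The proof of Lemma 5 relies on interactions being exactly zero, and an arbitrarily small error destroys this property. We now use a different argument. It bounds how far the marginal values of weakly interacting jobs can fall along a chain of sets.

For a chain $X_0\subseteq X_1\subseteq\dots\subseteq X_k\subseteq N$, write

$$\rho_h(Z)=\rho(X_h+Z)-\rho(X_h).$$

By submodularity, $\rho_h(Z)$ is subadditive in $Z$ and non-increasing in $h$.

**Lemma 6** *Let $J\subseteq N$ and $\beta,\zeta\ge0$. Suppose that*

- *$\delta(j,j'\mid X_h)\le\zeta$ for all distinct $j,j'\in J$ and $0\le h\le k$;*
- *$\rho_h(j)-\rho_{h+1}(j)\le\beta$ for all $j\in J$ and $0\le h<k$.*

*Then*

$$\sum_{j\in J}\big(\rho_0(j)-\rho_k(j)\big)\le5(\beta+\zeta)|A|.$$

**Proof:** A job node without outgoing arcs has $\rho_h(j)=0$ for all $h$. Discarding such jobs from $J$, we may assume $|J|\le|A|$.

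We first assign disjoint regions of the network to the jobs. Define

$$Z_h=\{v\in V\setminus\{t\}\mid\rho_h(v)\le\zeta\},\qquad D_{jh}=\operatorname{cl}(X_h+j).$$

Both sets grow with $h$, and $X_h\subseteq Z_h$. For $j\ne j'$, identity (4) gives

$$\mu(D_{jh}\cap D_{j'h})\le\rho(X_h+j)+\rho(X_h+j')-\rho(X_h+j+j')\le\rho(X_h)+\zeta.$$

Hence $D_{jh}\cap D_{j'h}\subseteq Z_h$.

It follows that the regions $R_j=\bigcup_h(D_{jh}\setminus Z_h)$ are pairwise disjoint. Indeed, a node of $D_{jh}\cap D_{j'h'}$ with $h\le h'$ lies in $D_{jh'}\cap D_{j'h'}\subseteq Z_{h'}$.

Let $U_j$ consist of $j$ and both ends of every arc that has an end in $R_j$. An arc meets at most two regions, so

$$\sum_{j\in J}|U_j|\le4|A|+|J|\le5|A|.\tag{7}$$

Fix $j$, and put $W_h=U_j\cap Z_h$. We claim that for $h<k$,

$$\rho_h(j)-\rho_{h+1}(j)\le\rho_h(W_{h+1})-\rho_{h+1}(W_{h+1}).\tag{8}$$

Let $D=D_{j,h+1}$ and $F=D\setminus Z_{h+1}\subseteq R_j$. Let $S$ be a minimum cut for $X_h+W_{h+1}$. Define

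$$D'=(D\cap S)\cup F,\qquad S'=(D\setminus F)\cup S.$$

Job $j$ belongs either to $F$ or to $W_{h+1}\subseteq S$, so $D'$ is a cut for $X_h+j$. Since $X_{h+1}\subseteq D\setminus F$, the set $S'$ is a cut for $X_{h+1}+W_{h+1}$.

We compare $\mu(D')+\mu(S')$ with $\mu(D)+\mu(S)$ arc by arc.

- Outside $F$, the sets $D'$ and $S'$ agree with $D\cap S$ and $D\cup S$. By (4) for a single arc, an arc with no end in $F$ contributes no more to the first sum than to the second.
- An arc with an end in $F$ has both ends in $U_j$. Since $(D\setminus F)\cap U_j\subseteq W_{h+1}\subseteq S$, the sets $D'$ and $S'$ agree with $D$ and $S$ on $U_j$. Such an arc contributes equally to both sums.

Consequently,

$$\rho(X_h+j)+\rho(X_{h+1}+W_{h+1})\le\rho(X_{h+1}+j)+\rho(X_h+W_{h+1}),$$

which is (8).

Now put $a_h=\rho_h(W_h)$ and $n_h=|W_{h+1}\setminus W_h|$. Subadditivity gives

$$a_0\le\zeta|W_0|,\qquad a_{h+1}\le\rho_{h+1}(W_h)+\zeta n_h\le a_h+\zeta n_h.$$

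We deduce that

$$\rho_h(j)-\rho_{h+1}(j)\le a_h-a_{h+1}+(\beta+\zeta)n_h.$$

For $n_h=0$ this is (8). For $n_h\ge1$ the right-hand side is at least $\beta$.

Summing over $h$ and using $a_k\ge0$, we obtain $\rho_0(j)-\rho_k(j)\le(\beta+\zeta)|W_k|\le(\beta+\zeta)|U_j|$. The lemma follows from (7). ∎

We apply the lemma to an instance on $m\ge2$ identical machines with a common deadline. Let $n'=n-m+2\ge4$ and $\varepsilon\le1/(4m)$, and set

$$k=\min\{\lfloor n'/4\rfloor,\ \lfloor1/(4m\varepsilon)\rfloor\}\ge1,$$

where $1/0=\infty$. The instance has a set $J$ of $n'-2k$ jobs and $m-2$ background jobs, all with window $[0,k]$. For each $h=1,\dots,k$ it also has a pair of jobs with window $[k-h,k]$.

Let $X_h$ consist of the background jobs and the first $h$ pairs. For distinct $j,j'\in J$,

$$\varphi(X_h)=(m-2)k+2h,\qquad\varphi(X_h+j)=(m-1)k+h,\qquad\varphi(X_h+j+j')=mk.$$

Thus, with respect to $\varphi$, the jobs $j$ and $j'$ do not interact over $X_h$, and each has marginal value $k-h$.

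In an $\varepsilon$-accurate network, $0\le\varphi(X)-\rho(X)\le\varepsilon mk\le1/4$ for all $X\subseteq N$. Hence $\delta(j,j'\mid X_h)\le1/2$ and $|\rho_h(j)-(k-h)|\le1/4$. Lemma 6 applies with $\zeta=1/2$ and $\beta=3/2$, and yields $|J|(k-\tfrac12)\le10|A|$. Since $|J|\ge n'/2$ and $k-\tfrac12\ge k/2$, we get $|A|\ge n'k/40$.

For larger $\varepsilon<1$, every job still needs an outgoing arc, so $|A|\ge n$. We have proved the following.

**Theorem 3** *Let $m\ge2$, $n\ge m+2$ and $0\le\varepsilon\le1/(4m)$. There is an instance with $n$ jobs, $m$ identical machines and a common deadline for which every $\varepsilon$-accurate network has at least*

$$\frac{n-m+2}{40}\,\min\Big\{\Big\lfloor\frac{n-m+2}{4}\Big\rfloor,\ \Big\lfloor\frac1{4m\varepsilon}\Big\rfloor\Big\}$$

*arcs. For fixed $m\ge2$ and all $0\le\varepsilon<1$, the worst-case number of arcs is $\Omega(n\min\{n,1/\varepsilon\})$.*

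In the rest of this section we construct networks that match this bound or come close to it. The first construction uses rounding, in the spirit of [5].

**Lemma 7** *For identical machines, a common deadline and $0<\varepsilon<1$, there is an $\varepsilon$-accurate network with at most $n(\lceil1/\varepsilon\rceil+2)$ arcs.*

**Proof:** Let $\lambda_j$ be the length of the window of job $j$. Let $\theta_1<\dots<\theta_\gamma$ be the distinct lengths, and put $\theta_0=0$. The value $\varphi(X)$ is the sum of the $m$ largest lengths in $X$, or of all of them if $|X|<m$. Hence

$$\varphi(X)=\min_{0\le h\le\gamma}\Big\{m\theta_h+\sum_{j\in X}\max\{\lambda_j-\theta_h,0\}\Big\}.$$

The minimum is attained when $\theta_h$ is the $m$-th largest length in $X$, or $0$ if $|X|<m$.

Put $K=\lceil1/\varepsilon\rceil$ and create nodes $1,\dots,\gamma$. Node $h$ has an arc of capacity $m(\theta_h-\theta_{h-1})$ to $t$ and, if $h\ge2$, an infinite arc to node $h-1$. For $i=1,\dots,K$, job $j$ has an arc of capacity $\lambda_j/K$ to the node $h$ with $\theta_{h-1}<i\lambda_j/K\le\theta_h$.

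A finite cut contains a prefix $1,\dots,h$ of the new nodes, which contributes $m\theta_h$. A job $j$ in the cut contributes nothing if $\lambda_j\le\theta_h$. Otherwise, it contributes between $\lambda_j-\theta_h$ and $\lambda_j-\theta_h+\lambda_j/K$. Therefore $\varphi(X)\le\rho(X)\le(1+1/K)\varphi(X)$, where the upper bound uses the minimizer described above. It remains to multiply all capacities by $K/(K+1)$. ∎

For arbitrary windows we need the following known result on interval sums.

**Lemma 8 ([2, 18])** *Given $q$ intervals of $\{1,\dots,\gamma\}$, there is an acyclic digraph with $O((q+\gamma)\alpha(\gamma))$ arcs, sinks $1,\dots,\gamma$, and a node for each interval from which exactly the sinks of that interval are reachable.*

Our construction lets many jobs share arcs by giving them the same colour, an idea familiar from colour-coding [3]. Each job changes its colour often, so that no two jobs agree for long.

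**Lemma 9** *For $m$ identical machines, $n\ge2$ jobs with arbitrary windows and $0<\varepsilon<1$, there is an $\varepsilon$-accurate network with $O(m\varepsilon^{-1}n\alpha(n)\log n)$ arcs.*

**Proof:** Use the coarsest partition of the horizon, and let $\lambda_j$ be the length of the window of $j$. Put

$$\xi=\frac{\varepsilon}{8m},\qquad K=\lceil6/\xi\rceil,\qquad L=\lceil6\xi^{-1}\log_2n\rceil.$$

Call $h\in\Gamma(j)$ *large for $j$* if $\Delta_h>\lambda_j/L$. There are fewer than $L$ such intervals. Group the other intervals of $\Gamma(j)$ into *runs* from left to right. Close a run when its length reaches $\lambda_j/L$, when the next interval is large, or when the window ends. This gives at most $2L$ runs, each of length at most $2\lambda_j/L$.

Give every run of every job an independent uniform colour from $\{1,\dots,K\}$. In its large intervals, a job has a private colour used by no other job.

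Let $\omega(j,j')$ be the total length of the intervals in which $j$ and $j'$ have the same colour. Condition on the colours of $j'$. Then $\omega(j,j')$ is a sum of independent variables with values in $[0,2\lambda_j/L]$, one for each run of $j$. Its mean is at most $\lambda_j/K\le\xi\lambda_j/6$.

By the Chernoff bound, a sum of independent $[0,1]$-valued variables reaches a value $x$ that is at least six times its mean with probability at most $2^{-x}$. Hence $\omega(j,j')\ge\xi\lambda_j$ with probability at most $2^{-\xi L/2}\le n^{-3}$. By the union bound, we can fix a colouring with

$$\omega(j,j')\le\xi\min\{\lambda_j,\lambda_{j'}\}\quad\text{for all }j\ne j'.\tag{9}$$

The network has a node $h$ for each interval, with an arc of capacity $m\Delta_h$ to $t$. Job $j$ has an arc of capacity $\Delta_h$ to each $h$ that is large for it. For each of the $K$ colours, take the digraph of Lemma 8 for the runs of that colour, with infinite capacities. Join each job to the nodes of its runs by infinite arcs, and join the $h$-th sink of each digraph to node $h$ by an arc of capacity $\Delta_h$. The number of arcs is $O((nL+nK)\alpha(n))$, as required.

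Let $\nu(X,h)$ be the number of colours, including private ones, that the jobs of $X$ have in $I_h$. The only finite arcs are those entering and leaving the interval nodes, so

$$\rho(X)=\sum_h\Delta_h\min\{m,\nu(X,h)\}\le\varphi(X).$$

For the lower estimate, choose an inclusion-minimal $Y\subseteq X$ with $\varphi(Y)=\varphi(X)$. Then $\eta(Y,h)\le2m$ for every $h$. Otherwise, among the jobs of $Y$ available in $I_h$, select $m$ with the earliest release dates and $m$ with the latest deadlines. Some job remains unselected. Every interval of its window is available to at least $m$ selected jobs, so it could be removed. It follows that

$$\sum_{j\in Y}\lambda_j=\sum_h\Delta_h\,\eta(Y,h)\le2\varphi(Y).$$

The difference $\min\{m,\eta(Y,h)\}-\min\{m,\nu(Y,h)\}$ is at most the number of pairs of jobs in $Y$ with equal colours in $I_h$. Hence $\varphi(Y)-\rho(Y)$ is at most the sum of $\omega(j,j')$ over the unordered pairs in $Y$.

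Charge each pair with overlapping windows to the job $j$ with the shorter window, breaking ties arbitrarily. The other job is available in the first or the last interval of $\Gamma(j)$, so $j$ is charged at most $4m$ times. By (9),

$$\varphi(Y)-\rho(Y)\le4m\xi\sum_{j\in Y}\lambda_j\le\varepsilon\varphi(Y).$$

Thus $\rho(X)\ge\rho(Y)\ge(1-\varepsilon)\varphi(X)$. ∎

Combining these lemmas with Theorem 3, and using Horn's network when it is smaller, gives the trade-off between size and accuracy.

**Theorem 4** *Fix a number $m\ge2$ of identical machines, and let $0<\varepsilon<1$. For instances with a common deadline, the worst-case number of arcs in a smallest $\varepsilon$-accurate network is $\Theta(n\min\{n,1/\varepsilon\})$. For arbitrary windows, it is at least of this order and exceeds it by at most a factor $O(\alpha(n)\log n)$.*

By Lemma 1, the same bounds hold for networks that preserve the minimum energy, for all volumes, within a factor $(1-\varepsilon)^{1-c}$.

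## 6 Networks for a Single Machine

For one machine of unit speed, $\varphi(X)$ is the length of the union of the windows of $X$. Apply Lemma 8 to the sets $\Gamma(j)$, give all its arcs infinite capacity, and join each job to the node of $\Gamma(j)$ by an infinite arc. Join the $h$-th sink to $t$ by an arc of capacity $\Delta_h$. The resulting network is exact and has $O(n\alpha(n))$ arcs.

To show that finite capacities cannot help, we use the following result of Chazelle and Rosenberg. It holds for every faithful commutative semigroup, and in particular for Boolean OR; see [12].

**Lemma 10 ([6])** *There are families of $k$ intervals of $\{1,\dots,k\}$ for which computing the OR of the variables in each interval requires $\Omega(k\alpha(k))$ binary OR operations.*

Given such a family, take unit intervals $I_1,\dots,I_k$. Create a job $y_h$ with window $I_h$ for each $h$. Create also a set $J$ of $k$ jobs whose sets $\Gamma(j)$ are the members of the family.

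Consider any exact network for this instance. Fix a feasible flow in which each $y_h$ supplies $1$ and each job of $J$ supplies $0$. Its residual digraph has at most $2|A|$ arcs.

**Lemma 11** *In the residual digraph, a job $j\in J$ reaches $y_h$ if and only if $h\in\Gamma(j)$.*

**Proof:** Suppose that $j$ reaches $y_h$ and $h\notin\Gamma(j)$. Sending a small amount $\theta>0$ along the path raises the supply of $j$ to $\theta$ and lowers that of $y_h$ to $1-\theta$. The set $X=\{j\}\cup\{y_i\mid i\in\Gamma(j)\}$ then supplies $|\Gamma(j)|+\theta>\varphi(X)$, a contradiction.

Conversely, let $S$ be the set of nodes reachable from $j$, and let $H=\{h\mid y_h\in S\}$. We have $t\notin S$, since the flow already has value $k=\varphi(N)$. All arcs leaving $S$ are saturated, and no flow enters $S$. Hence

$$|H|=\mu(S)\ge\varphi(S\cap N)\ge|H\cup\Gamma(j)|,$$

so that $\Gamma(j)\subseteq H$. ∎

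Place the $h$-th Boolean variable at $y_h$, and contract the strong components of the residual digraph. In reverse topological order, compute for each component the OR of its own variables and the values of its successors, ignoring components that reach no variable. This takes at most $2|A|+k$ operations, and by Lemma 11 it evaluates all the given intervals. Lemma 10 implies $|A|=\Omega(k\alpha(k))$. Taking $k=\lfloor n/2\rfloor$, and repeating a job of $J$ if $n$ is odd, completes the proof of the following statement.

**Theorem 5** *For a single machine, the worst-case number of arcs in a smallest exact network is $\Theta(n\alpha(n))$.*

## 7 Conclusions

The network underlying the submodular approach to speed scaling can be compressed to almost linear size for one machine, but in the worst case not at all for two. For uniform machines satisfying (6), each additional speed costs another quadratic number of arcs. For a fixed number $m\ge2$ of identical machines, approximation helps, at a cost that is inversely proportional to the error, up to a factor $O(\alpha(n)\log n)$.

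These results do not bound the running time of all algorithms for the SSP. They show that an exact flow method that is subquadratic in the worst case on parallel machines has to leave the model of Section 2. For example, it may keep its network implicit, or build networks that depend on the volumes.

Two questions remain open. Our lower bound for uniform machines uses repeated speeds, and we do not know whether it holds when all speeds are distinct. Also, the bounds of Theorem 3 and Lemma 9 differ in their dependence on $m$, so the trade-off between size and accuracy for a growing number of machines is not settled here.
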